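# Variance-Reduced Optimization in Arbitrary Norms: The Exponent of the Condition Number Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Luo (2016) gave a projection-free method for strongly convex finite sums that uses $O(\ln\frac1\epsilon)$ exact gradients and $O(\mu^2\ln\frac1\epsilon)$ stochastic gradients, where $\mu$ is the Euclidean condition number. They asked whether $\mu^2$ can be lowered to $\mu$. We determine how far it can be lowered when $\mu$ is measured in an arbitrary norm, and the answer is $\mu^{1.5}$. A projection-free algorithm attains this in every norm. A matching lower bound holds for all randomized algorithms, with or without projections. The lower bound extends to any number of components. For a single function, it shows that there are norms in which the unaccelerated rate $\mu\ln\frac1\epsilon$ is optimal.

## 1 Introduction

This paper concerns the problem
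$$\min_{w\in\Omega} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where each $f_i$ is convex and $L$-smooth, $f$ is $\alpha$-strongly convex, and $\mu=L/\alpha$. When $n$ is large, exact gradients should be rare. The STORC algorithm of Hazan and Luo (2016) needs $O(\ln\frac1\epsilon)$ of them, together with $O(\mu^2\ln\frac1\epsilon)$ stochastic gradients, and it accesses $\Omega$ only through linear optimization. Its authors asked whether the exponent of $\mu$ can be reduced to one.

Their analysis is Euclidean, and in that setting exponent one is attainable. The guarantee of the Frank-Wolfe algorithm, however, holds in every norm, so one can use whichever norm suits the problem. This suggests a broader form of their question: *with only logarithmically many exact gradients, what power of $\mu$ is needed when smoothness and strong convexity are measured in an arbitrary norm?*

Table 1 gives the answer. Each entry is to be multiplied by $\ln\frac1\epsilon$.

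| | Euclidean norm | any norm, previous work | **any norm, this work** |
|---|---|---|---|
| Stochastic gradients, given $O(\ln\frac1\epsilon)$ exact ones ($n\ge\mu$) | $O(\mu)$ | $O(\mu^2)$ | $\Theta(\mu^{1.5})$ |
| All component gradients ($n\le\mu^{1.5}$) | $O(n+\sqrt{n\mu})$ | $O(\mu\sqrt n)$ | $\Theta(\mu\sqrt{\min\{n,\mu\}})$ |

*Table 1: Dependence on the condition number.*

The obstacle in a general norm is that averaging need not reduce variance at the usual rate. Our algorithm therefore does not try to keep its gradient error small. It makes the persistent part of the error a martingale, whose effect is controlled by the curvature of $f$ itself. Our lower bound hides a long chain of expander graphs, along which information spreads as in first-passage percolation.

Section 2 fixes the setting and reviews earlier results. Sections 3 and 4 give the algorithm and the lower bound, and Section 5 proves the lemmas.

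## 2 Preliminary and Related Work

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. The domain $\Omega$ is convex and compact, with diameter $D$ in this norm. By passing to its affine hull, we assume it has nonempty interior. Write
$$B_f(w,v)=f(w)-f(v)-\nabla f(v)^\top(w-v).$$
Our assumptions are $0\le B_{f_i}(w,v)\le\frac L2\|w-v\|^2$ on $\mathbb R^d$ and $B_f(w,v)\ge\frac\alpha2\|w-v\|^2$ on $\Omega$.

Two consequences are used throughout. First,
$$\mathbb E_i\|\nabla f_i(w)-\nabla f_i(v)\|_*^2\le 2L\,B_f(w,v).\tag{1}$$
To see this, minimize the right side of
$$0\le B_{f_i}(w+h,v)\le B_{f_i}(w,v)+(\nabla f_i(w)-\nabla f_i(v))^\top h+\tfrac L2\|h\|^2$$
over $h$, and average over $i$.

Second, there is a Euclidean norm $|\cdot|$ with
$$\|x\|\le|x|\le\sqrt\rho\,\|x\|\qquad\text{for some }1\le\rho\le\mu.\tag{2}$$
Indeed, by Rademacher's theorem $f$ has a Hessian $H$ at some interior point of $\Omega$, and $|x|^2=x^\top Hx/\alpha$ works with $\rho=\mu$. The best Euclidean norm depends only on $\|\cdot\|$, so we fix it in advance and choose coordinates in which it is the standard one. Note that $|g|\le\|g\|_*$. Our bounds are stated in terms of both $\mu$ and $\rho$.

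An algorithm knows the norm, $\Omega$, $L$, $\alpha$, a point $w_0\in\Omega$ and a bound $\Delta\ge f(w_0)-f(w^*)$, where $w^*$ is the minimizer. One Frank-Wolfe step provides $\Delta=LD^2/2$. The algorithm is *$\epsilon$-accurate* if its output $w\in\Omega$ satisfies $\mathbb E[f(w)-f(w^*)]\le\epsilon$.

### 2.1 Example Application: Pairwise Comparisons

Suppose scores are fitted to observed differences along the $n$ edges of a graph. Then $f_i(w)=\frac12(w_u-w_v-a_i)^2$ for the $i$-th edge $uv$, and one score is pinned to zero.

In the $\ell_\infty$ norm, $\mu$ is of order $n$ times the largest effective resistance to the pinned vertex. The Euclidean condition number is of order $n$ divided by the least eigenvalue of the pinned Laplacian. On a bounded-degree expander these are $\Theta(n)$ and $\Theta(nd)$. Converting to the Euclidean norm thus loses the whole factor $\rho=d$.

### 2.2 Detailed Efficiency Comparisons

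| Algorithm | Exact gradients | Stochastic gradients | Projection-free |
|---|---|---|---|
| STORC (Hazan and Luo, 2016) | $1$ | $\mu^2\rho^2$ | yes |
| SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) | $1$ | $\mu\rho$ | no |
| Katyusha (Allen-Zhu, 2017) | $1+\sqrt{\mu\rho/n}$ | $n+\sqrt{n\mu\rho}$ | no |
| **Algorithm 1 (this work)** | $1$ | $\mu\sqrt\rho$ | yes |

*Table 2: Gradient counts in a norm satisfying (2), up to a factor $O(\ln\frac\Delta\epsilon)$.*

The first three rows are the Euclidean guarantees with condition number $\mu\rho$, which is what (2) provides. Wei et al. (2021) combine accelerated variance reduction with the sliding technique of Lan and Zhou (2016) to remove projections. We claim no new gradient bound for $\rho=1$.

Existing non-Euclidean methods assume that strong convexity comes from a known regularizer, or holds relative to a known prox-function (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2017; Lan et al., 2019). Under our weaker assumption, one must supply a prox-function and pay for its range on the unit ball. This range is logarithmic in $d$ for the $\ell_1$ and trace norms, where such methods are preferable. For $\ell_\infty$ it is of order $\rho$ (see d'Aspremont et al., 2018).

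The closest upper bound is that of Jain et al. (2018) for least squares. Their rate is governed by the geometric mean of a Euclidean and a statistical condition number, which here are at most $\mu\rho$ and $\mu$. Their analysis uses the constant Hessian, whereas we allow general convex components.

The closest lower bound is the Euclidean one of Woodworth and Srebro (2016), which scales as $\sqrt{n\mu}$ for $n\le\mu$. Guzmán and Nemirovski (2015) and Loginov et al. (2026) prove non-Euclidean lower bounds for a single function without strong convexity. To our knowledge, it was not known that a general norm forces a larger power of $\mu$.

### 2.3 Martingale Gradient Errors

Using $\nabla f+e$ in place of $\nabla f$ amounts to minimizing the tilted function
$$F_e(w)=f(w)-f(w^*)+e^\top(w-w^*).$$
If $e$ is a martingale, the cost of the tilt depends only on the sizes of its increments, even when $\|e\|_*$ is large.

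**Lemma 1.** *Let $e=\sum_j\xi_j$ be a finite sum of martingale differences with $\sum_j\mathbb E\|\xi_j\|_*^2\le Q$. For any random $w\in\Omega$, which may depend on $e$,*
$$\mathbb E F_e(w)\ge\tfrac12\mathbb E[f(w)-f(w^*)]-Q/\alpha.$$

This is the conjugate-function argument of Juditsky and Nemirovski (2008) and Kakade et al. (2008), with the unknown objective in the role of the regularizer. The proof is in Section 5.

## 3 Conditional Gradient Sliding with Recursive Snapshots

Algorithm 1 modifies STORC in two ways. It pulls the iterates toward a snapshot that moves at random times, as in loopless Katyusha (Kovalev et al., 2020). When the snapshot moves, its gradient is updated by the recursive estimator of Nguyen et al. (2017).

---

**Algorithm 1** Recursive STORC

For $t=1,2,\dots$:

1. Set $x_0=y_0=s_0=w_{t-1}$ and compute $g_0=\nabla f(s_0)$.
2. For $k=1,\dots,N$:
   - (i) Set $z_k=(1-\gamma-p)y_{k-1}+ps_{k-1}+\gamma x_{k-1}$.
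   - (ii) Let $\tilde\nabla_k$ be $g_{k-1}$ plus the mean of $b$ fresh samples of $\nabla f_i(z_k)-\nabla f_i(s_{k-1})$.
   - (iii) Run Frank-Wolfe on $\tilde\nabla_k^\top x+\frac\beta2|x-x_{k-1}|^2$ to find $x_k\in\Omega$ with
   $$\max_{x\in\Omega}\,(\tilde\nabla_k+\beta(x_k-x_{k-1}))^\top(x_k-x)\le\eta_t.\tag{3}$$
   - (iv) Set $y_k=z_k+\gamma(x_k-x_{k-1})$.
   - (v) With probability $p$, set $s_k=y_{k-1}$ and let $g_k$ be $g_{k-1}$ plus the mean of $M$ fresh samples of $\nabla f_i(s_k)-\nabla f_i(s_{k-1})$. Otherwise set $(s_k,g_k)=(s_{k-1},g_{k-1})$.
3. Set $w_t=\frac1N\sum_{k=0}^{N-1}y_k$.

---

**Theorem 1.** *Choose*
$$\gamma=\frac1{\lceil3\sqrt{\mu\rho}\,\rceil},\quad N=\frac{24}\gamma,\quad\beta=3L\gamma,\quad b=\frac1p=\lceil3\sqrt\mu\,\rceil,\quad M=\lceil832\mu\rceil,\quad\eta_t=\frac\Delta{2^{t+2}}.$$
*Then $\mathbb E[f(w_t)-f(w^*)]\le\Delta/2^t$ for every $t$.*

We record the resulting counts before giving the proof.

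**Corollary 1.** *For $\epsilon\le\Delta/2$, Algorithm 1 is $\epsilon$-accurate after $O(\ln\frac\Delta\epsilon)$ exact gradients, $O(\mu\sqrt\rho\ln\frac\Delta\epsilon)$ stochastic gradients in expectation, and $O(\frac{\rho LD^2}\epsilon+\sqrt{\mu\rho}\ln\frac\Delta\epsilon)$ linear optimizations. In particular, $O(\mu^{1.5}\ln\frac\Delta\epsilon)$ stochastic gradients suffice in every norm.*

*Proof.* Run $\lceil\log_2\frac\Delta\epsilon\rceil$ epochs. Each uses one exact gradient and, in expectation, $2N(b+pM)=O(\mu\sqrt\rho)$ stochastic gradients. The Euclidean diameter of $\Omega$ is at most $\sqrt\rho D$, so Frank-Wolfe reaches (3) in $O(1+\beta\rho D^2/\eta_t)$ steps (Jaggi, 2013, Theorem 2). Sum over $k$ and $t$, using $N\beta=72L$. ∎

For the analysis, fix an epoch. Put $e_k=g_k-\nabla f(s_k)$ and $F_k=F_{e_k}$, and define
$$\Phi_k=F_k(y_k)+F_k(s_k)+\tfrac{\gamma\beta}2|x_k-w^*|^2,\qquad\Lambda_k=B_f(y_{k-1},z_k)+B_f(s_{k-1},z_k).$$

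**Lemma 2.** *For $1\le k\le N$,*
$$\mathbb E\Phi_k\le\mathbb E\Phi_{k-1}-\gamma\,\mathbb EF_{k-1}(y_{k-1})+\gamma\eta_t-\tfrac p2\,\mathbb E\Lambda_k.$$

The last term will pay for the errors introduced in step (v).

*Proof of Theorem 1.* Assume the bound for $t-1$. Since $e_0=0$, each $e_k$ is a sum of martingale differences, one for each sample drawn in step (v). A difference at iteration $k$ is zero if the snapshot is kept. Otherwise it equals $(X-\mathbb E_iX)/M$, where $X=\nabla f_i(y_{k-1})-\nabla f_i(s_{k-1})$.

Adding and subtracting $\nabla f_i(z_k)$ and applying (1) gives $\mathbb E_i\|X\|_*^2\le4L\Lambda_k$. Hence $\mathbb E_i\|X-\mathbb E_iX\|_*^2\le16L\Lambda_k$. So Lemma 1 applies to every $e_k$ with
$$Q=\frac{16Lp}M\sum_{k=1}^N\mathbb E\Lambda_k.$$

Sum Lemma 2 over $k$. Apply Lemma 1 to each $F_k(y_k)$ and to $F_N(s_N)$, so that in particular $\mathbb E\Phi_N\ge-2Q/\alpha$. Since $\gamma N=24$, we obtain
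$$\frac\gamma2\sum_{k=0}^{N-1}\mathbb E[f(y_k)-f(w^*)]\le\mathbb E\Phi_0+24\eta_t+\Big(\frac{26}\alpha-\frac M{32L}\Big)Q.$$
The last term is nonpositive by the choice of $M$.

By (2) and strong convexity, $|x_0-w^*|^2\le\frac{2\rho}\alpha(f(x_0)-f(w^*))$. Therefore
$$\mathbb E\Phi_0\le(2+3\mu\rho\gamma^2)\frac{\Delta}{2^{t-1}}\le\frac{6\Delta}{2^t}.$$
Convexity now gives $12\,\mathbb E[f(w_t)-f(w^*)]\le12\Delta/2^t$. ∎

**Remark.** If step (v) computes $g_k=\nabla f(s_k)$ exactly, then $e_k=0$ and the proof works for any integer $b=1/p\ge3$. For $1\le\nu\le\mu$, the choice $b=\lceil3\sqrt\nu\,\rceil$ costs $O(\sqrt{\mu\rho/\nu})$ exact and $O(\sqrt{\mu\rho\nu})$ stochastic gradients per epoch, in expectation. This is the Katyusha trade-off. Theorem 1 shows that at $\nu=\mu$, one exact gradient can replace $\sqrt\rho$ of them.

## 4 A Matching Lower Bound

Algorithms in this section may be randomized and may use unlimited computation. A stochastic query returns $f_i(x)$ and $\nabla f_i(x)$ for an index $i$ and a point $x\in\mathbb R^d$ of the algorithm's choice. An exact query returns $f(x)$ and $\nabla f(x)$.

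**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $C\le\rho\le\mu$, $\Delta/\epsilon\ge C$ and $1\le\nu\le\min\{n,\mu\}$. There are a norm satisfying (2) and a Euclidean ball $\Omega$ for which no algorithm is $\epsilon$-accurate on all instances while using, in expectation, at most*
$$\frac1C\sqrt{\frac{\mu\rho}\nu}\,\ln\frac\Delta\epsilon\ \text{ exact queries}\qquad\text{and}\qquad\frac1C\sqrt{\mu\rho\nu}\,\ln\frac\Delta\epsilon\ \text{ stochastic queries}.$$
*For $\nu=\mu$, the dimension is polynomial in $\mu$ and $\Delta/\epsilon$, and the norm is a multiple of $(\lambda|x|^2+\sum_t\|x^{(t)}\|_\infty^2)^{1/2}$, where the $x^{(t)}$ are disjoint groups of coordinates.*

The bounds of Table 1 follow directly.

**Corollary 2.** *Let $\mu$ and $\Delta/\epsilon$ be sufficiently large, and take the worst case over norms.*

1. *If $n\ge\mu$ and $O(\ln\frac\Delta\epsilon)$ exact gradients are allowed, as in Corollary 1, the optimal number of stochastic gradients is $\Theta(\mu^{1.5}\ln\frac\Delta\epsilon)$. Allowing $\frac1C\sqrt\mu\ln\frac\Delta\epsilon$ exact gradients does not change this.*
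2. *If $n\le\mu^{1.5}$ and an exact gradient counts as $n$ component gradients, the optimal total is $\Theta(\mu\sqrt{\min\{n,\mu\}}\ln\frac\Delta\epsilon)$. For $n=1$ this is $\Theta(\mu\ln\frac\Delta\epsilon)$.*

*Proof.* For the lower bounds, take $\rho=\mu$ and $\nu=\min\{n,\mu\}$ in Theorem 2. For the upper bounds, use Corollary 1 if $n\ge\mu$, and the remark with $\nu=n$ otherwise. ∎

The construction draws on the chain quadratic of Nesterov (2004) and on the flat regions that Woodworth and Srebro (2016) use against randomized algorithms. Links that take many queries to find appear in Arjevani et al. (2023) and Zhou (2026). The additional idea here is to make the function flat along directions that spread over a whole layer of a graph. Such directions are short in our norm, so strong convexity survives.

**Parameters.** Suppose first that $\nu\ge160$. Let $C_0$ be the absolute constant from Lemma 3 below, and take $C$ large in terms of $C_0$. Set
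$$r=\frac1\lambda=\frac\rho{C_0},\qquad n_0=\Big\lfloor\min\Big\{\nu,\frac\mu{C_0}\Big\}\Big\rfloor,\qquad c=\frac\mu{C_0n_0}\ge1.$$
Let $m=q^2$ be the largest perfect square not exceeding $\min\{r,n_0/10\}$. Then $q\ge4$, and $m$ is at least half of this minimum. Consequently
$$r\le20cm,\qquad\text{and}\qquad r\le40m\ \text{ if }\nu=\mu.\tag{4}$$
Let $T=2qJ+1$, where $J=\lfloor\sqrt{cr}\ln(\Delta/\epsilon)/(32q)\rfloor$. For large $C$,
$$\tfrac1{32}\sqrt{cr}\ln\tfrac\Delta\epsilon\le T-1\le\tfrac1{16}\sqrt{cr}\ln\tfrac\Delta\epsilon,\qquad T\ge2\lceil\sqrt{cr}\,\rceil.\tag{5}$$

**The graph.** For every $q$ there is an $8$-regular multigraph on $q^2$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ (see Hoory et al., 2006, Section 8). Its Laplacian gap exceeds $0.9$. We delete its loops, which leaves the Laplacian unchanged.

Take $T$ copies, called *layers* $V_1,\dots,V_T$, and join corresponding vertices of consecutive layers by *rail* edges. All degrees are at most $10$. Let $E_t$ consist of the edges inside $V_t$ and those from $V_t$ to $V_{t+1}$, so that $|E_t|\le5m\le n_0/2$. Group the layers into $J$ consecutive *blocks* of $2q$ layers, followed by a last block $V_T$.

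**Owners and labels.** Split $\{1,\dots,n\}$ into $n_0$ classes of nearly equal size. Independently for each $t$, assign the edges of $E_t$ to classes by a uniformly random injection. The class of an edge is its *owner*. Give each vertex $v$ an independent uniform *label* $\sigma_v\in\{1,\dots,K\}$. The labels place $v$ at a coordinate $\theta(v)$, in one of two ways.

- **Case (a): $\nu=\mu$.** The coordinates are all pairs of a vertex and a label, and $\theta(v)=(v,\sigma_v)$. Let $x^{(t)}$ collect the coordinates belonging to $V_t$, and define
$$\|x\|^2=\lambda|x|^2+\sum_t\|x^{(t)}\|_\infty^2.$$
- **Case (b): $\nu<\mu$.** Here $\theta(v)$ is the triple consisting of $v$, $\sigma_v$, and the list of all labels in blocks before that of $v$. The coordinates are all possible triples. With $\theta'$ ranging over the placements given by all labelings, define
$$\|x\|^2=\lambda|x|^2+\max_{\theta'}\sum_t\max_{uv\in E_t}(x_{\theta'(u)}-x_{\theta'(v)})^2.$$

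Neither norm depends on the random choices. In both cases $\lambda|x|^2\le\|x\|^2\le5|x|^2$. Thus $\|\cdot\|/\sqrt5$ satisfies (2) when $C_0\ge5$, and this rescaling does not affect condition numbers.

**The functions.** Abbreviate $x_{\theta(v)}$ to $x_v$. For each edge $e=uv$ and each vertex $v$, define the linear maps
$$A_ex=\big(\sqrt c\,(x_u-x_v),\ \sqrt\lambda\,x_u,\ \sqrt\lambda\,x_v\big),\qquad A_vx=\tfrac12\sqrt\lambda\,x_v.$$
For a small $\kappa>0$, let $\phi_e(x)=\frac12(|A_ex|-\kappa|x|)_+^2$, and define $\phi_v$ from $A_v$ in the same way. With $\zeta_v=4(r-11+\deg v)>0$, set
$$f(x)=\tfrac12|x|^2-\sum_{v\in V_1}x_v-\sum_v\zeta_v\phi_v(x)+\sum_e\phi_e(x).$$

The component $f_i$ differs only in the last sum. It keeps the edges owned by the class of $i$, and multiplies them by $n$ divided by the size of that class. This factor is at most $2n_0$, and $f=\frac1n\sum_if_i$.

Let $\Omega=\{|x|\le r\sqrt m\}$ and $w_0=0$. Call $v$ *quiet* at $x$ if $|x_v|\le\kappa|x|/(3\sqrt c)$. At such a point $\phi_v$ and its gradient vanish. The same is true of $\phi_e$ if both ends of $e$ are quiet.

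The next three lemmas hold when $\kappa$ is small enough and $K$ is then chosen large enough. Their proofs show that $1/\kappa$ and $K$ can be taken polynomial in $\mu$ and $\Delta/\epsilon$.

**Lemma 3.** *On $\mathbb R^d$, each $f_i$ is convex and $O(r+cn_0)$-smooth, and $f$ is strongly convex with an absolute constant. Since $r+cn_0\le2\mu/C_0$, the condition number is at most $\mu$ for a large absolute $C_0$.*

**Lemma 4.** *There is a deterministic $\Delta_0>0$ such that $f(0)-\min_\Omega f\le2\Delta_0$. Moreover, $f(x)-\min_\Omega f\ge\frac12\Delta_0\sqrt{\epsilon/\Delta}$ whenever $x\in\Omega$ and all of $V_T$ is quiet at $x$.*

**Lemma 5.** *Charge $1$ for an exact query and $1/\tau$ for a stochastic query, where $\tau=n_0/3200$. If an algorithm's total charge is always less than $(T-1)/4$, then with probability at least $3/4$ all of $V_T$ is quiet at its output.*

*Proof of Theorem 2.* Multiply all functions by $\Delta/(2\Delta_0)$. By Lemmas 3 and 4, every realization is a valid instance.

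We have $n_0=\Theta(\nu)$ and $cr=\Theta(\mu\rho/\nu)$. By (5), for large $C$ an algorithm within the stated budgets has expected charge at most $(T-1)/32$. Stop it, with output $0$, just before its charge would reach $(T-1)/4$. By Markov's inequality this happens with probability at most $1/8$.

Apply Lemma 5 to the stopped algorithm. It follows that all of $V_T$ is quiet at the original algorithm's output with probability at least $1/2$. By Lemma 4 the expected error is at least $\frac18\sqrt{\epsilon\Delta}>\epsilon$, so the algorithm fails on some realization. In Case (a) the dimension is $TmK$, which is polynomial.

Finally, suppose $\nu<160$. Take the function $f$ constructed for $\nu=n=160$, and let every component equal $f$. All queries are then exact. After enlarging $C$, the two budgets together are below the exact budget just excluded. ∎

## 5 Omitted Proofs

**Proof of Lemma 1.** Define
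$$\psi(e)=\max_{w\in\Omega}\big\{-e^\top(w-w^*)-\tfrac12(f(w)-f(w^*))\big\},$$
and let $w_e$ be the maximizer. By strong convexity, the expression in braces is at most $\psi(e)-\frac\alpha4\|w-w_e\|^2$. Hence
$$\psi(e+\xi)\le\psi(e)-\xi^\top(w_e-w^*)+\|\xi\|_*^2/\alpha.$$
Apply this to the partial sums of the martingale. The linear terms have mean zero and $\psi(0)=0$, so $\mathbb E\psi(e)\le Q/\alpha$. The claim follows because $F_e(w)\ge\frac12(f(w)-f(w^*))-\psi(e)$ for every $w\in\Omega$. ∎

**Proof of Lemma 2.** Condition on the first $k-1$ iterations. Write $F=F_{k-1}$, $h=x_k-x_{k-1}$ and $\delta=\tilde\nabla_k-\nabla F(z_k)$. Then $\mathbb E\delta=0$. By (1) and $|\cdot|\le\|\cdot\|_*$,
$$\mathbb E|\delta|^2\le2Lp\,B_f(s_{k-1},z_k).$$

Let $\ell(w)=F(w)-B_f(w,z_k)$ be the linearization of $F$ at $z_k$. Smoothness and (2) give
$$F(y_k)\le(1-\gamma-p)\ell(y_{k-1})+p\,\ell(s_{k-1})+\gamma\ell(x_k)+\tfrac{L\gamma^2}2|h|^2.$$
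Put $R_k=|x_k-w^*|^2$. Since $\ell(w^*)\le0$, condition (3) yields
$$\ell(x_k)\le(\tilde\nabla_k-\delta)^\top(x_k-w^*)\le\eta_t+\tfrac\beta2(R_{k-1}-R_k-|h|^2)-\delta^\top h-\delta^\top(x_{k-1}-w^*).$$
Substitute this into the previous inequality. The terms involving $h$ add up to $-\gamma\delta^\top h-L\gamma^2|h|^2\le|\delta|^2/(4L)$. Taking expectations and using $1-\gamma-p\ge p/2$ gives
$$\mathbb E\big[F(y_k)+\tfrac{\gamma\beta}2R_k\big]\le(1-\gamma-p)F(y_{k-1})+pF(s_{k-1})+\tfrac{\gamma\beta}2R_{k-1}+\gamma\eta_t-\tfrac p2\Lambda_k.$$

Now add the identity $\mathbb EF(s_k)=pF(y_{k-1})+(1-p)F(s_{k-1})$. The points $y_k$ and $s_k$ are determined before the samples of step (v) are drawn, and $e_k-e_{k-1}$ has mean zero over those samples. We may therefore replace $F$ by $F_k$ on the left. ∎

**Proof of Lemma 3.** *Hessians.* Let $\phi=\frac12(a-\delta)_+^2$, where $a=|Ax|$ and $\delta=\kappa|x|$. Where $a>\delta$,
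$$\nabla^2\phi=(\nabla a-\nabla\delta)(\nabla a-\nabla\delta)^\top+(a-\delta)(\nabla^2a-\nabla^2\delta).$$
In a direction $h$, the terms without derivatives of $\delta$ contribute
$$H_A(h)=(\nabla a^\top h)^2+(1-\delta/a)\big(|Ah|^2-(\nabla a^\top h)^2\big).$$
The other terms are at most $(3\|A\|_{\rm op}+1)\kappa|h|^2$ in absolute value. Put $H_A=0$ where $a<\delta$. Then $0\le H_A(h)\le|Ah|^2$, and $H_A(h)\ge\frac12|Ah|^2$ when $a\ge2\delta$.

The gradient of $\phi$ is continuous and vanishes where $a\le\delta$, so it is Lipschitz. It therefore suffices to bound Hessians almost everywhere. Choose $\kappa$ so that the error terms total at most $\frac\lambda2|h|^2$ in $f$ and in every $f_i$. This choice does not depend on $K$.

*Components.* Since $\zeta_v|A_vh|^2\le(1-\lambda)h_v^2$, we have $\nabla^2f_i\succeq\frac\lambda2I$. A class owns at most one edge of each $E_t$, so
$$h^\top\nabla^2f_i\,h\le2|h|^2+4n_0\lambda|h|^2+2n_0c\sum_t\max_{uv\in E_t}(h_u-h_v)^2=O(r+cn_0)\|h\|^2$$
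in both cases.

*The average.* Call $v$ *soft* at $x$ if $|A_vx|>\kappa|x|$. Every edge $e$ at a soft vertex has $|A_ex|\ge2\kappa|x|$. Let $h'$ be $h$ with the coordinates of soft vertices set to zero. Then
$$2h^\top\nabla^2f\,h\ge\mathcal E:=\lambda|h|^2+|h'|^2+c\sum_{uv\text{ with a soft end}}(h_u-h_v)^2.$$
It remains to show that $\|h\|^2=O(\mathcal E)$.

Let $\mathcal D_t=\sum_{uv\in E_t}(h_u-h_v)^2$. Edges with no soft end contribute at most $20|h'|^2$ in total, so $\sum_t\mathcal D_t\le20\mathcal E$. Split $h$ on $V_t$ into its mean and the remainder. The Laplacian gap then gives
$$\max_{v\in V_t}h_v^2\le3\mathcal D_t+\frac2m\sum_{v\in V_t}h_v^2.\tag{6}$$

*Case (a).* Coordinates outside the image of $\theta$ are counted in $|h'|^2$. By (6) and (4),
$$\sum_t\|h^{(t)}\|_\infty^2\le|h'|^2+3\sum_t\mathcal D_t+80\lambda|h|^2=O(\mathcal E).$$

*Case (b).* We first bound the mass of a single layer. Let $l=\lceil\sqrt{cr}\,\rceil$. By (5), each $v\in V_t$ starts a path of $l$ vertices along the rails, and these $m$ paths are disjoint. For any $u$ on the path of $v$,
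$$h_v^2\le2h_u^2+2l\sum(\text{squared differences along the path from }v\text{ to }u).$$
If the path has a vertex that is not soft, take $u$ to be the first one. Otherwise, average over all $l$ choices of $u$. In either event, only edges with a soft end are used. Summing over $v$ and using (4),
$$\sum_{v\in V_t}h_v^2\le2\max\{1,\ r/l,\ l/c\}\,\mathcal E\le18q\,\mathcal E.$$
Thus (6) becomes
$$\max_{v\in V_t}h_v^2\le3\mathcal D_t+36\mathcal E/q.\tag{7}$$

Now fix a placement $\theta'$ and one edge from each $E_t$. If $\theta'=\theta$, their contribution to the norm is at most $\sum_t\mathcal D_t$. Otherwise, let $j$ be the first block in which the labels differ. The sets $E_t$ lying entirely before block $j$ again contribute at most $\sum_t\mathcal D_t$.

Bound the term of each remaining edge $uv$ by $2h_{\theta'(u)}^2+2h_{\theta'(v)}^2$. There are two kinds of endpoints.

- If $\theta'(v)\ne\theta(v)$, then $\theta'(v)$ is outside the image of $\theta$. Each vertex occurs in at most two chosen edges, so these endpoints contribute at most $4|h'|^2$.
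- If $\theta'(v)=\theta(v)$, then $v$ lies in block $j$ or in the layer just before it, because all later coordinates record the labels of block $j$. These are at most $2q+1$ layers, with at most three endpoints in each. By (7) they contribute $O(\mathcal E)$.

Hence $\|h\|^2=O(\mathcal E)$. ∎

**Proof of Lemma 4.** At $\kappa=0$, the function $f$ becomes
$$f^0(x)=\tfrac12|x_{\rm off}|^2+\tfrac12y^\top Py-\mathbf 1_{V_1}^\top y.$$
Here $y=(x_v)_v$, the vector $x_{\rm off}$ collects the other coordinates, and $P$ is $11\lambda I$ plus $c$ times the graph Laplacian. The minimizer has $x_{\rm off}=0$ and $y=P^{-1}\mathbf 1_{V_1}$, so it lies in $\Omega$.

Substitution shows that this $y$ is constant on each layer, with positive values
$$\bar y_t\propto\cosh\big(\omega(T+\tfrac12-t)\big),\qquad\text{where }2c(\cosh\omega-1)=11\lambda.$$
Since $\omega\le\sqrt{11/(cr)}$, (5) gives
$$(\bar y_T/\bar y_1)^2\ge e^{-2\omega(T-1)}\ge\sqrt{\epsilon/\Delta}.$$

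Set $\Delta_0=f^0(0)-\min f^0=m\bar y_1/2$. Reversing the order of the layers shows that $\mathbf 1_{V_T}^\top P^{-1}\mathbf 1_{V_T}=m\bar y_1$. By the Cauchy-Schwarz inequality,
$$f^0(x)-\min f^0\ge\frac{\big(m\bar y_T-\sum_{v\in V_T}x_v\big)^2}{2m\bar y_1}.$$
When the sum over $V_T$ vanishes, the right side equals $\Delta_0(\bar y_T/\bar y_1)^2\ge\Delta_0\sqrt{\epsilon/\Delta}$.

For $\kappa>0$, quietness bounds that sum in absolute value by $m\kappa|x|$. Also, each $\phi$ differs from $\frac12|Ax|^2$ by at most $\kappa\|A\|_{\rm op}|x|^2$. We have $|x|\le r\sqrt m$ on $\Omega$ and $\bar y_1\ge1/(c+1)$. An inverse-polynomial $\kappa$ therefore loses at most a factor of two in each claim. ∎

**Proof of Lemma 5.** Fix the algorithm's random seed. We analyze an idealized oracle and then compare it with the true one.

*The idealized oracle.* It maintains a set $S$ of vertices, initially $V_1$. An edge is *touched* once one of its ends is in $S$. A query is answered after deleting the terms $\phi_v$ for $v\notin S$ and $\phi_e$ for untouched $e$.

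A touched edge is *opened* by the first later query that is exact or has its index in the owner's class. Both ends of the edge then join $S$. When $S$ first meets the first layer of block $j$, that layer and all earlier layers are added to $S$, and *phase* $j$ begins. An answer depends only on the labels of vertices in the updated set $S$.

*One edge.* Call an edge *fast* if it is opened by one of the first $\lfloor\tau\rfloor$ stochastic queries after it is touched. Fix all labels and the owners of all edges other than $e$. The owner of $e$ is then uniform over at least $n_0/2$ classes.

Until $e$ is opened, the run agrees with the run in which no class owns $e$. Hence, conditionally on the run up to the moment $e$ is touched, $e$ is fast with probability at most $2\tau/n_0=1/1600$.

Call a sequence of $q$ edges *rapid* if all of them are fast and each is touched no earlier than its predecessor is opened. By successive conditioning, a fixed sequence is rapid with probability at most $1600^{-q}$.

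*One block.* We use the path-counting argument of first-passage percolation (Kesten, 1986). Call block $j\le J$ *lucky* if some path of $2q$ edges starting in its first layer contains a rapid subsequence. This has probability at most
$$m\cdot10^{2q}\cdot2^{2q}\cdot1600^{-q}=q^24^{-q}\le\tfrac1{16}.$$

Suppose phase $j$ ends. Trace back the edges through which the next block was reached. They form a path of at least $2q$ edges from the first layer of block $j$, and each edge after the first is touched when its predecessor is opened.

If the block is not lucky, more than $q$ of the first $2q$ edges are not fast. Between the touching and the opening of such an edge, the algorithm makes an exact query or more than $\tau$ stochastic queries. These time intervals are disjoint, so the phase has charge more than $q$.

By Markov's inequality, with probability at least $7/8$ fewer than $J/2$ blocks are lucky. Reaching $V_T$ then costs more than $Jq/2=(T-1)/4$. So $S$ never meets $V_T$.

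*The true oracle.* Fix the owners and all labels except $\sigma_v$. While $v\notin S$, the set $S$ contains no vertex of a later block, so the idealized run does not depend on $\sigma_v$. At any point queried or output during that time, $\theta(v)$ is uniform over $K$ distinct coordinates. Hence $v$ fails to be quiet there with probability at most $9c/(\kappa^2K)$.

There are $Tm$ vertices, and at most $T(1+\tau)$ points are queried or output. Take $K\ge72cT^2m(1+\tau)/\kappa^2$. With probability at least $7/8$, every vertex outside the current $S$ is then quiet at every query and at the output.

On this event all deleted terms and their gradients vanish, so the true run equals the idealized run. Both good events hold together with probability at least $3/4$. ∎

## 6 Conclusion and Open Problems

With logarithmically many exact gradients, the optimal number of stochastic gradients is of order $\mu\sqrt\rho\ln\frac1\epsilon$, in the worst case over norms within a factor $\sqrt\rho$ of a Euclidean one. Thus the $\mu^2$ of Hazan and Luo can be lowered to $\mu^{1.5}$ in all norms at once, and no further.

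Three questions remain. We do not know whether the factor $\rho$ in our number of linear optimizations is necessary. Case (b) of the lower bound, which includes a single function, uses a specially built norm in exponential dimension, and it would be interesting to obtain it in a classical norm. Finally, our bounds do not identify the complexity of each individual norm, such as $\ell_\infty$ or the spectral norm.
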